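\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newcommand{\ltlthree}{LTL$_3$}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\dc}{\mathord{\lightning}}
\newcommand{\pre}{\mathord{\triangleright}}
\newcommand{\itraces}{\Sigma^\omega}
\newcommand{\traces}{\Sigma^\infty}
\newcommand{\true}{\mathtt{T}}
\newcommand{\false}{\mathtt{F}}
\newcommand{\drop}[2]{#1_{|#2}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Prop}{\mathsf{Pr}}
\newcommand{\Df}{\mathsf{Df}}
\newtheorem{thm}{Theorem}

\title{A Short Correctness Proof for the Inductive Semantics of \ltlthree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amjad, van Glabbeek and O'Connor gave the three-valued temporal logic
\ltlthree\ an inductive semantics based on definitive prefix sets. We give a
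short proof that this semantics agrees with the original definition of
\ltlthree\ on finite traces and with conventional LTL on infinite ones. Both
results are cases of one statement about the \emph{completions} of a trace,
which follows from three identities, for negation, conjunction and next. The
proof uses no closure or lattice property of definitive sets. We also recover
the isomorphism between definitive sets and linear-time properties, and the
soundness and completeness of formula progression on finite traces, where the
progressed formula is tested for validity or unsatisfiability.
\end{abstract}

\section{Introduction}

A formula of Linear-time Temporal Logic (LTL)~\cite{MP92} speaks about an
infinite execution, but a runtime monitor has only ever seen finitely many
states. The logic \ltlthree\ of Bauer et al.~\cite{BLS11} lets the monitor
answer ``true'' when every way of completing its observation satisfies the
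formula, and ``false'' when none does. In all other cases the monitor gives no
verdict.

These verdicts cannot be computed from the verdicts for subformulae on the same
observation. Amjad et al.~\cite{AGO24} showed that \ltlthree\ nevertheless has
an inductive semantics, in which a formula denotes a pair of \emph{definitive
sets} of finite and infinite traces. Their main theorem is that this semantics
is correct: it yields \ltlthree\ on finite traces and LTL on infinite
traces~\cite[Theorems~6 and~7]{AGO24}. Their proof, mechanised in~\cite{AFP24}
and retained in the extended version~\cite{AGO26}, first shows that the
semantic operators preserve definitive sets, and then compares the two logics
through a lattice isomorphism.

We prove the same theorem without this preparation. After recalling LTL in
Section~\ref{sec:ltl}, we record in Section~\ref{sec:dps} two elementary facts
about completions. In Section~\ref{sec:sem} we observe that, when the two sets
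of a pair are handled together, the whole semantics is generated from the atoms
and $\top$ by negation, arbitrary conjunction and next. Quantifying over
completions respects each of these three operations, and the theorem follows by
one induction on formulae.

In Section~\ref{sec:fp} we apply it to formula progression, whose soundness and
completeness are the other principal result of~\cite{AGO24}. Here the only
further ingredient is the classical two-valued progression lemma, which we
prove in full. Section~\ref{sec:disc} compares the proofs and credits the ideas
we use. The results about the inductive semantics are those of Amjad et al.;
our contribution is the shorter argument, which assumes none of their lemmas.

\section{Linear-time Temporal Logic}
\label{sec:ltl}

Fix any set $A$ of atomic propositions. A \emph{state} is a subset of $A$, so
the set $\Sigma$ of states is non-empty. The set of \emph{traces} is
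$\traces=\Sigma^*\cup\itraces$. The letters $t,u$ range over all traces, and
$w$ over infinite ones. We write $\varepsilon$ for the empty trace, $t_0$ for
the first state of a non-empty trace, and $tu$ for concatenation, with $tu=t$
when $t$ is infinite. Deleting the first $k$ states of $t$ (all of them, if
there are fewer) leaves $\drop{t}{k}$. The \emph{prepend} operator on sets of
traces is
\[
  \pre X \triangleq \{t \mid \drop{t}{1}\in X\}.
\]
A \emph{property} is a set $P\subseteq\itraces$, and
$\overline{P}\triangleq\itraces\setminus P$ is its complement. A trace is
infinite iff its tail is, so $\pre P$ is again a property and
$\overline{\pre P}=\pre\overline{P}$.

Formulae are generated by
$\varphi,\psi ::= \top \mid a \mid \neg\varphi \mid \varphi\land\psi \mid
\Next\varphi \mid \varphi\Until\psi$, where $a\in A$. We abbreviate $\neg\top$
to $\bot$ and $\neg(\neg\varphi\land\neg\psi)$ to $\varphi\lor\psi$.
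Conventional LTL assigns to each formula a property $L(\varphi)$, and
$w\models\varphi$ means $w\in L(\varphi)$:
\begin{gather*}
  L(\top)=\itraces, \qquad
  L(a)=\{w\mid a\in w_0\}, \qquad
  L(\neg\varphi)=\overline{L(\varphi)},\\
  L(\varphi\land\psi)=L(\varphi)\cap L(\psi), \qquad
  L(\Next\varphi)=\pre L(\varphi),\\
  L(\varphi\Until\psi)=
  \{w\mid \exists k.\ \drop{w}{k}\in L(\psi)\text{ and }
          \forall j<k.\ \drop{w}{j}\in L(\varphi)\}.
\end{gather*}
For a finite trace $t$, the \ltlthree\ verdict $[t\models_3\varphi]$ is $\true$
if $tw\models\varphi$ for every $w$, is $\false$ if $tw\not\models\varphi$ for
every $w$, and is $\mathtt{?}$ otherwise.

\section{Definitive Prefix Sets}
\label{sec:dps}

\subsection{Completions}

The \emph{completions} of a trace $t$, finite or infinite, form the non-empty
property
\[
  C(t)\triangleq\{tw\mid w\in\itraces\}.
\]

\begin{thm}[Completions]\label{thm:comp}
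For every infinite trace $w$ and every trace $t$:
\begin{enumerate}
\item[\textup{(a)}] $C(w)=\{w\}$.
\item[\textup{(b)}] $C(\drop{t}{1})=\{\drop{v}{1}\mid v\in C(t)\}$.
\end{enumerate}
\end{thm}
\begin{proof}
Appending to an infinite trace does not change it, which gives (a). For (b), if
$t\neq\varepsilon$ then $\drop{(tw)}{1}=\drop{t}{1}\,w$ for all $w$. If
$t=\varepsilon$ then both sides are $\itraces$, as $\Sigma$ is non-empty.
\end{proof}

\noindent The \emph{definitive prefixes} of a set $X$ of traces are
\[
  \dc X\triangleq\{t\mid C(t)\subseteq X\}.
\]
This is one of two equivalent definitions in~\cite{AGO24}. The other asks that
each extension $tu$ of $t$ be a prefix of a member of $X$. They agree because
an infinite trace is a prefix only of itself, while each $tu$ is a prefix of
some $tuw\in C(t)$. A set $X$ is \emph{definitive} if $\dc X=X$, and
$\mathcal{D}$ is the collection of such sets. The \emph{definitive union} of
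sets $X_i$ is $\dc\bigcup_i X_i$.

\subsection{Isomorphism to Linear-time Properties}

The following is the content of~\cite[Theorems~1--3]{AGO24}. We include it for
completeness, but the proof of the main theorem does not use it.

\begin{thm}[Isomorphism]\label{thm:iso}
The maps $\Prop(X)\triangleq X\cap\itraces$ and $\Df(P)\triangleq\dc P$ are
mutually inverse isomorphisms of complete lattices between $\mathcal{D}$ and
the set of properties, both ordered by inclusion. In $\mathcal{D}$, joins are
definitive unions and meets are intersections.
\end{thm}
\begin{proof}
For any $X\subseteq\traces$ we have $\Prop(\dc X)=\Prop(X)$ by
Theorem~\ref{thm:comp}(a), and $\dc\Prop(X)=\dc X$ because completions are
infinite. So $\Prop(\dc P)=P$, and applying $\dc$ shows that $\dc P$ is
definitive. For definitive $X$, the second equation reads $\Df(\Prop(X))=X$.
Both maps are monotone, so they are inverse order isomorphisms. The join of
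definitive sets $X_i$ is therefore
$\dc\bigcup_i\Prop(X_i)=\dc\bigcup_i X_i$, and their meet is
$\dc\bigcap_i\Prop(X_i)=\bigcap_i\dc X_i=\bigcap_i X_i$.
\end{proof}

\section{Semantics of LTL and \ltlthree}
\label{sec:sem}

\subsection{Answer-indexed Families}

A \emph{family} $\Phi$ consists of two sets of traces, $\Phi\,\true$ and
$\Phi\,\false$. We do not require them to be definitive.
Figure~\ref{fig:sem} gives the family $\sem{\varphi}_3$ that Amjad et al.\
assign to a formula, with their definitive unions written out.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
\chi & \sem{\chi}_3\,\true & \sem{\chi}_3\,\false\\ \hline
\top & \traces & \emptyset\\
a & \dc\{t\neq\varepsilon\mid a\in t_0\}
  & \dc\{t\neq\varepsilon\mid a\notin t_0\}\\
\neg\varphi & \Phi\,\false & \Phi\,\true\\
\varphi\land\psi & \Phi\,\true\cap\Psi\,\true
  & \dc(\Phi\,\false\cup\Psi\,\false)\\
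\Next\varphi & \pre(\Phi\,\true) & \pre(\Phi\,\false)\\
\varphi\Until\psi & \dc\bigcup_{k\geq0} f^k(\Psi\,\true)
  & \bigcap_{k\geq0} g^k(\Psi\,\false)
\end{array}
\]
\caption{The inductive semantics of \ltlthree. Here $\Phi=\sem{\varphi}_3$,
$\Psi=\sem{\psi}_3$, $f(X)=(\pre X)\cap\Phi\,\true$ and
$g(X)=\dc((\pre X)\cup\Phi\,\false)$.}
\label{fig:sem}
\end{figure}

Take the rows for $\neg$, $\land$ and $\Next$ as operations on families, and
allow the conjunction to range over any non-empty index set:
\begin{align*}
(\neg\Phi)\,\true &= \Phi\,\false &
\textstyle(\bigwedge_i\Phi_i)\,\true &=\textstyle\bigcap_i\Phi_i\,\true &
(\Next\Phi)\,\true &= \pre(\Phi\,\true)\\
(\neg\Phi)\,\false &= \Phi\,\true &
\textstyle(\bigwedge_i\Phi_i)\,\false &=\textstyle\dc\bigcup_i\Phi_i\,\false &
(\Next\Phi)\,\false &= \pre(\Phi\,\false)
\end{align*}
The derived operation
$\bigvee_i\Phi_i\triangleq\neg\bigwedge_i\neg\Phi_i$ has components
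$\dc\bigcup_i\Phi_i\,\true$ and $\bigcap_i\Phi_i\,\false$. For two arguments,
this is the clause for disjunction in~\cite{AGO24}.

No fourth operation is needed for until. The functions $f$ and $g$ are the two
components of the single map $\Xi\mapsto(\Next\Xi)\land\Phi$, so the last row
of Figure~\ref{fig:sem} says exactly that
\begin{equation}\label{eq:until}
  \sem{\varphi\Until\psi}_3=\bigvee_{k\geq0}\Xi_k,
  \qquad\text{where}\quad
  \Xi_0=\sem{\psi}_3,\quad
  \Xi_{k+1}=(\Next\Xi_k)\land\sem{\varphi}_3 .
\end{equation}

\subsection{Three Identities}

A property $P$ has a family of \emph{verdicts} $V(P)$, which collects the
traces with all completions in $P$ and those with no completion in $P$:
\[
  V(P)\,\true\triangleq\dc P, \qquad V(P)\,\false\triangleq\dc\overline{P}.
\]

\begin{thm}[Verdicts respect the operations]\label{thm:laws}
For all properties $P$ and $P_i$,
\[
  \neg V(P)=V(\overline{P}), \qquad
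  \bigwedge_i V(P_i)=V\Bigl(\bigcap_i P_i\Bigr), \qquad
  \Next V(P)=V(\pre P).
\]
By the first two identities, also $\bigvee_i V(P_i)=V(\bigcup_i P_i)$.
\end{thm}
\begin{proof}\leavevmode
\begin{description}
\item[Negation.] Complementing $P$ exchanges the two components of $V(P)$.

\item[Conjunction.] For $\true$: the set $C(t)$ is contained in every $P_i$ iff
it is contained in $\bigcap_i P_i$. For $\false$: we have
$t\in\dc\bigcup_i\dc\overline{P_i}$ iff each $w\in C(t)$ lies in some
$\dc\overline{P_i}$. By Theorem~\ref{thm:comp}(a), $w\in\dc\overline{P_i}$ just
means $w\notin P_i$. So the condition is
$C(t)\subseteq\overline{\bigcap_i P_i}$.

\item[Next.] For any property $Q$, Theorem~\ref{thm:comp}(b) gives
\[
  t\in\pre\dc Q \iff C(\drop{t}{1})\subseteq Q
  \iff C(t)\subseteq\pre Q \iff t\in\dc\pre Q .
\]
Take $Q=P$ for $\true$, and $Q=\overline{P}$ for $\false$, using
$\pre\overline{P}=\overline{\pre P}$. \qedhere
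\end{description}
\end{proof}

\subsection{Correctness of the Semantics}

\begin{thm}[Main theorem]\label{thm:main}
For every formula $\varphi$ we have $\sem{\varphi}_3=V(L(\varphi))$. That is,
for every finite or infinite trace $t$:
\begin{itemize}
\item $t\in\sem{\varphi}_3\,\true$ iff $tw\models\varphi$ for all
      $w\in\itraces$.
\item $t\in\sem{\varphi}_3\,\false$ iff $tw\not\models\varphi$ for all
      $w\in\itraces$.
\end{itemize}
\end{thm}
\begin{proof}
We use induction on the formula. For $\top$ and $a$ the claim holds by
definition, since every trace has a completion and completions are infinite.
For $\neg$, $\land$ and $\Next$ it is Theorem~\ref{thm:laws} applied to the
inductive hypotheses.

For $\varphi\Until\psi$, let $R_k$ be the set of $w$ with
$\drop{w}{k}\models\psi$ and $\drop{w}{j}\models\varphi$ for all $j<k$. Then
\begin{equation}\label{eq:R}
  L(\varphi\Until\psi)=\bigcup_{k\geq0}R_k,
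  \qquad\text{where}\quad
  R_0=L(\psi),\quad R_{k+1}=(\pre R_k)\cap L(\varphi).
\end{equation}
By Theorem~\ref{thm:laws} and the inductive hypotheses, applying $V$
to~\eqref{eq:R} gives
\[
  V(L(\varphi\Until\psi))=\bigvee_{k\geq0}V(R_k),\qquad
  V(R_0)=\sem{\psi}_3,\qquad
  V(R_{k+1})=(\Next V(R_k))\land\sem{\varphi}_3 .
\]
This is the recursion~\eqref{eq:until} that defines
$\sem{\varphi\Until\psi}_3$.
\end{proof}

\noindent The three statements of~\cite[Theorems~6--8]{AGO24} can now be read
off.

\begin{thm}[Agreement with \ltlthree\ and LTL]\label{thm:cons}
For every formula $\varphi$:
\begin{enumerate}
\item[\textup{(a)}] If $t$ is finite and $b\in\{\true,\false\}$, then
  $t\in\sem{\varphi}_3\,b$ iff $[t\models_3\varphi]=b$.
\item[\textup{(b)}] $\Prop(\sem{\varphi}_3\,\true)=L(\varphi)$ and
  $\Prop(\sem{\varphi}_3\,\false)=\overline{L(\varphi)}$.
\item[\textup{(c)}] Both components of $\sem{\varphi}_3$ are definitive, with
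  $\sem{\varphi}_3\,\true=\dc(\itraces\setminus\sem{\varphi}_3\,\false)$ and
  $\sem{\varphi}_3\,\false=\dc(\itraces\setminus\sem{\varphi}_3\,\true)$.
\end{enumerate}
\end{thm}
\begin{proof}
Parts (a) and (b) are Theorem~\ref{thm:main} for finite and for infinite $t$.
The components are $\dc L(\varphi)$ and $\dc\overline{L(\varphi)}$, which are
definitive by Theorem~\ref{thm:iso}. Substituting (b) into these two
expressions gives the equations in (c).
\end{proof}

\noindent Amjad et al.\ phrase (a) and (b) using an auxiliary family
$\sem{\varphi}$ of properties in place of $L(\varphi)$ and
$\overline{L(\varphi)}$. The difference is one of notation. Their family for
$\top$ is $(\itraces,\emptyset)$, for $a$ it is $(L(a),\overline{L(a)})$,
negation swaps the components, $\land$ acts on them by $(\cap,\cup)$, and
$\Next$ by $(\pre,\pre)$. For until, the components are
\begin{gather*}
 \{w\mid\exists k.\ \drop{w}{k}\in\sem{\psi}\,\true\text{ and }
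        \forall j<k.\ \drop{w}{j}\in\sem{\varphi}\,\true\},\\
 \{w\mid\forall k.\ \drop{w}{k}\in\sem{\psi}\,\false\text{ or }
        \exists j<k.\ \drop{w}{j}\in\sem{\varphi}\,\false\}.
\end{gather*}
Given that the claim holds for the subformulae, each first component is the
defining clause of $L$ and each second is its complement. So
$\sem{\varphi}=(L(\varphi),\overline{L(\varphi)})$ by induction.

\section{Formula Progression}
\label{sec:fp}

Progression~\cite{BK00} rewrites a formula, after one state $\sigma$ has been
observed, into the requirement $\varphi^\sigma$ that remains for the rest of
the trace. The rules of~\cite{AGO24}, written as a function, are:
\begin{gather*}
  \top^\sigma=\top,\qquad
  a^\sigma=\begin{cases}\top&\text{if }a\in\sigma\\
                        \bot&\text{otherwise,}\end{cases}\qquad
  (\Next\varphi)^\sigma=\varphi,\qquad
  (\neg\varphi)^\sigma=\neg(\varphi^\sigma),\\
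  (\varphi\land\psi)^\sigma=\varphi^\sigma\land\psi^\sigma,\qquad
  (\varphi\Until\psi)^\sigma=
     \psi^\sigma\lor(\varphi^\sigma\land(\varphi\Until\psi)).
\end{gather*}
For finite traces, put $\varphi^\varepsilon=\varphi$ and
$\varphi^{\sigma t}=(\varphi^\sigma)^t$. Thus $\varphi^t$ is the unique
$\varphi'$ with $\varphi\xrightarrow{t}\varphi'$ in the notation
of~\cite{AGO24}. Thanks to Theorem~\ref{thm:main}, we only need to know how
these rules behave on infinite traces, and that is
classical~\cite{BK00,BF12}.

\begin{thm}[Progression lemma]\label{thm:prog}
For every formula $\varphi$, finite trace $t$ and infinite trace $w$, we have
$tw\models\varphi$ iff $w\models\varphi^t$.
\end{thm}
\begin{proof}
It is enough to treat a single state $\sigma$, as the equivalences for the
successive states of $t$ can be chained. We use induction on the formula. The
cases $\top$, $a$ and $\Next$ hold by definition, and $\neg$ and $\land$ follow
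at once from the inductive hypotheses. For until, separating $k=0$ from $k>0$
in~\eqref{eq:R} shows that
\[
  \sigma w\models\varphi\Until\psi \iff
  \sigma w\models\psi\ \text{ or }\
  (\sigma w\models\varphi\text{ and }w\models\varphi\Until\psi).
\]
By the inductive hypotheses for $\varphi$ and $\psi$, the right-hand side says
that $w\models(\varphi\Until\psi)^\sigma$.
\end{proof}

\begin{thm}[Soundness and completeness of progression]\label{thm:fp}
Let $\varphi$ be a formula, $t$ a finite trace and $b\in\{\true,\false\}$.
\begin{enumerate}
\item[\textup{(a)}] For every trace $u$, we have $tu\in\sem{\varphi}_3\,b$ iff
  $u\in\sem{\varphi^t}_3\,b$.
\item[\textup{(b)}] $t\in\sem{\varphi}_3\,b$ iff
  $\sem{\varphi^t}_3\,b=\traces$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:prog},
\[
  tu\in\sem{\varphi}_3\,\true
  \iff \forall w.\ tuw\models\varphi
  \iff \forall w.\ uw\models\varphi^t
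  \iff u\in\sem{\varphi^t}_3\,\true .
\]
For $u=\varepsilon$ the third statement says $L(\varphi^t)=\itraces$. By
Theorem~\ref{thm:main}, this holds iff $\sem{\varphi^t}_3\,\true=\traces$. This
proves both parts for $\true$, and applying them to $\neg\varphi$ proves them
for $\false$, since $(\neg\varphi)^t=\neg(\varphi^t)$.
\end{proof}

\noindent Part (b) is~\cite[Theorem~11]{AGO24}, and part (a) for a single state
gives the two inclusions in~\cite[Theorems~9 and~10]{AGO24}. As in that paper,
the test on $\varphi^t$ is semantic: it asks whether $\varphi^t$ is valid (or
unsatisfiable), not whether it is literally $\top$ (or $\bot$).

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with the Earlier Proof}

The only earlier proof we know of is that of Amjad et
al.~\cite{AGO24,AFP24,AGO26}. It pushes $\sem{\varphi}_3$ down to infinite
traces along $\Prop$. Since $\Prop$ forgets finite traces, this determines
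$\sem{\varphi}_3$ only once its components are known to be definitive. That
requires closure of $\mathcal{D}$ under intersection, definitive union and
prepend, the last by a case analysis in each direction, and an induction on $k$
for until. The comparison itself uses that $\Prop$ preserves meets and joins,
and for until it takes two more inductions on $k$ for each answer.

We go the other way and lift $L(\varphi)$ along $V$, which specifies the finite
and infinite traces together. Definitiveness then becomes a consequence of the
theorem, and none of the closure or lattice results is needed to prove it.
Working with pairs replaces the two clauses for until by the one
recursion~\eqref{eq:until}, which is the image of the ordinary
recursion~\eqref{eq:R}. All that is specific to partial observation lies in
Theorem~\ref{thm:comp}, whose part (a) handles definitive unions and whose part
(b) handles prepend.

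For progression, the earlier proof makes two structural inductions inside
$\mathcal{D}$, each for both answers. They use distributivity of that lattice,
distributivity of prepend over its operations, and unfoldings of the infinite
joins and meets for until. These are replaced here by the single two-valued
induction of Theorem~\ref{thm:prog}.

\subsection{Related Work}

The finite traces in the two components of $V(P)$ are the good and bad prefixes
of Kupferman and Vardi~\cite{KV01}. Evaluating a formula over all completions
of partial information is van Fraassen's method of
supervaluations~\cite{vF66}. Amjad et al.\ already regard \ltlthree\ as LTL
carried across an isomorphism~\cite{AGO24,AGO26}, and we take that viewpoint
from them. Checking that a map commutes with each semantic operation is the
usual way to prove an abstraction complete; for temporal logics, see Cousot and
Cousot~\cite{CC00} and Giacobazzi and Ranzato~\cite{GR04}. The unrolling of
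until in~\eqref{eq:R} is standard.

Theorem~\ref{thm:prog} goes back to Bacchus and Kabanza~\cite{BK00}. Bauer and
Falcone~\cite[Lemma~1]{BF12} state its one-step form and use it to relate
progression to \ltlthree. Winkler et al.~\cite{WKMM26} likewise derive the
correctness of a monitor from a two-valued progression lemma, for LTL over
finite completed traces. Section~\ref{sec:fp} follows this established pattern,
which Theorem~\ref{thm:main} makes available for the inductive semantics.

\section{Conclusion}

The inductive semantics of \ltlthree\ is correct because an infinite trace is
its own only completion, and because the completions of a tail are the tails of
the completions. These two facts give three identities, and the identities give
agreement with both \ltlthree\ and LTL. Soundness and completeness of
progression then reduce to the classical lemma. Unlike the proofs of Amjad et
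al., ours have not been checked in a proof assistant.

\begin{thebibliography}{WKMM26}

\bibitem[AGO24a]{AGO24}
R.~Amjad, R.~van Glabbeek and L.~O'Connor (2024):
\emph{Semantics for Linear-time Temporal Logic with Finite Observations}.
EXPRESS/SOS 2024. arXiv:2411.14581.

\bibitem[AGO24b]{AFP24}
R.~Amjad, R.~van Glabbeek and L.~O'Connor (2024):
\emph{Definitive Set Semantics for LTL3}. Archive of Formal Proofs,
\url{https://isa-afp.org/entries/LTL3_Semantics.html}.

\bibitem[AGO26]{AGO26}
R.~Amjad, R.~van Glabbeek and L.~O'Connor (2026):
\emph{The Infinite, in Finite Time}. arXiv:2608.23096.

\bibitem[BF12]{BF12}
A.~Bauer and Y.~Falcone (2012): \emph{Decentralised LTL Monitoring}.
FM 2012, pp.~85--100. Numbering as in arXiv:1111.5133.

\bibitem[BK00]{BK00}
F.~Bacchus and F.~Kabanza (2000): \emph{Using Temporal Logics to Express Search
Control Knowledge for Planning}. Artificial Intelligence 116, pp.~123--191.

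\bibitem[BLS11]{BLS11}
A.~Bauer, M.~Leucker and C.~Schallhart (2011): \emph{Runtime Verification for
LTL and TLTL}. ACM Transactions on Software Engineering and Methodology 20(4).

\bibitem[CC00]{CC00}
P.~Cousot and R.~Cousot (2000): \emph{Temporal Abstract Interpretation}.
POPL 2000, pp.~12--25.

\bibitem[Fra66]{vF66}
B.~C. van Fraassen (1966): \emph{Singular Terms, Truth-Value Gaps, and Free
Logic}. Journal of Philosophy 63(17), pp.~481--495.

\bibitem[GR04]{GR04}
R.~Giacobazzi and F.~Ranzato (2004): \emph{Incompleteness of States w.r.t.\
Traces in Model Checking}. arXiv:cs/0404048.

\bibitem[KV01]{KV01}
O.~Kupferman and M.~Y. Vardi (2001): \emph{Model Checking of Safety
Properties}. Formal Methods in System Design 19(3), pp.~291--314.

\bibitem[MP92]{MP92}
Z.~Manna and A.~Pnueli (1992): \emph{The Temporal Logic of Reactive and
Concurrent Systems}. Springer.

\bibitem[WKMM26]{WKMM26}
S.~Winkler, T.~Klassen, S.~McIlraith and M.~Montali (2026):
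\emph{Progression- vs Automata-based Anticipatory Monitoring of LTL over Finite
Traces (Extended Version)}. arXiv:2609.32912.

\end{thebibliography}
\end{document}
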